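\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\opt}[1]{\mathrm{MIN}(\mathrm{#1})}

\title{Convex Solution of the Bilevel Aggregator-Prosumers' Problem:\\
A Minimum Principle Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An aggregator that sets personalized prices for its prosumers in a Real-Time
Market (RTM) faces a nonconvex bilevel problem. Shomalzadeh, Scherpen and
Camlibel proved that, under three conditions on the parameters, every minimizer
of a certain convex quadratic problem solves this bilevel problem globally.
This paper gives a short proof of their theorem. The multipliers of the
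prosumers' bounds are absorbed into the prices, and the resulting price vector
is seen to be nonnegative by looking at its smallest entry. No theorem of the
alternative and no theory of Schur complements or M-matrices is needed. A second
short argument removes the strictness from one of the three conditions.
\end{abstract}

\section{Introduction}

Households that both produce and consume electricity, called prosumers, can
reach the wholesale market through an aggregator. The aggregator announces
prices, and each prosumer answers by shifting its demand over time. Choosing the
prices is therefore a bilevel optimization problem. Such pricing problems are
commonly handled by mixed-integer programming \citep{zugno} or by local gradient
methods; see \citet{mehamdi} for a recent use of both. In an RTM the prices are
due within minutes, which makes an exact convex formulation valuable.

\citet{ssc20} found such a formulation for a single time-step.
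\citet[Theorem~4]{ssc21} then obtained one for a horizon over which the total
demand of each prosumer is fixed. This second result is our subject. Its
original proof, the only one known to us, treats the lower and the upper bounds
on the traded energy separately and then combines the two cases. The hard case
is the upper bound. There, an intermediate complementarity problem is split
according to the support of its multiplier, and every nonempty support is ruled
out by Farkas' lemma. The required certificate comes from an existence theorem
for inequalities with a positive semidefinite matrix. Two further theorems, on
Schur complements, show that the matrix in question is a positive semidefinite
M-matrix.

In this paper, we replace these steps by one observation: at the time-step with
the lowest effective price, a prosumer sells no more than it would without
prices and bounds. Its upper bound is then inactive at that time-step, and this
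forces all effective prices to be nonnegative. The proof uses one explicit
formula for a matrix and no quoted result.

The ingredients have the following origins. Moving multipliers into the prices
is taken from \citet[Lemmas~2 and~3]{ssc21}, who do it in two stages. A related
correction of prices is used to extend demand functions in multi-product pricing
\citep{soon,federgruen}. Looking at an extreme entry is the classical argument
for the discrete maximum principle (see, e.g., \citealp{ciarlet}), and our
extension uses the equally classical device of testing with a negative part
(see, e.g., \citealp{kinderlehrer}). Our contribution is to show that either
argument does the work of the original analysis of the upper bound.

Section~\ref{sec:ps} recalls the model. Section~\ref{sec:mr} contains the proof,
followed by the extension and an interpretation. Section~\ref{sec:con}
concludes.

\subsection*{Notation}
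Inequalities and maxima of vectors are taken entry by entry, and $\diag(q)$ is
the diagonal matrix whose diagonal is $q$. For an optimization problem OP, the
possibly empty set of its global minimizers is $\opt{OP}$. We call OP convex if
its feasible set is convex and its objective is convex on that set.

\section{Problem Statement}\label{sec:ps}

This section recalls the model of \citet{ssc21} and its single-level form.

\subsection{Prosumer's Problem}

There are $n$ prosumers and $K$ time-steps. Put $m=nK$ and split
$\{1,\dots,m\}$ into consecutive blocks $B_1,\dots,B_n$ of size $K$, so that
$B_i$ indexes the time-steps of prosumer $i$. Given prices $x\in\R^m$, the net
sales $y\in\R^m$ of the prosumers solve
\begin{equation}
\mathrm{LLP:}\qquad \min_y\ \tfrac12 y^TQy+(c-x)^Ty
\quad\text{subject to}\quad \ell\le y\le u,\quad Ey=d.
\end{equation}
Here $Q=\diag(q)$ with $q>0$, and $E\in\R^{n\times m}$ has $E_{ij}=-1$ for
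$j\in B_i$ and $E_{ij}=0$ otherwise. The vectors $c,\ell,u\in\R^m$ and
$d\in\R^n$ are parameters. Their physical meaning is not needed until
Section~\ref{sec:int}.

\subsection{Aggregator's Problem}

Let $p\in\R^m$ be the wholesale prices and let $\phi(x,y)=(x-p)^Ty$ be the cost
of the aggregator, which solves
\begin{equation}
\mathrm{BLP:}\qquad \min_{x,y}\ \phi(x,y)
\quad\text{subject to}\quad x\ge0,\quad y\in\opt{LLP}.
\end{equation}
As LLP is a convex quadratic problem with linear constraints, its minimizers are
exactly the vectors $y$ that satisfy, for some $\lambda,\mu,\nu$, the KKT
conditions
\begin{gather}
Qy+c+E^T\lambda=x+\mu-\nu,\qquad Ey=d,\label{stat}\\
\ell\le y\le u,\qquad \mu,\nu\ge0,\qquad
\mu^T(y-\ell)=\nu^T(u-y)=0.\label{comp}
\end{gather}
Solving the first equation in \eqref{stat} for $y$ and inserting the result into
the second determines $\lambda$. Hence \eqref{stat} holds for some $\lambda$ if
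and only if $y=M(x+\mu-\nu)+r$, where
\begin{equation}\label{Mr}
M=Q^{-1}-Q^{-1}E^T(EQ^{-1}E^T)^{-1}EQ^{-1},\qquad
r=Q^{-1}E^T(EQ^{-1}E^T)^{-1}d-Mc.
\end{equation}
Thus BLP is the same problem as
\begin{equation}
\mathrm{SLP:}\qquad \min_{x,y}\ \phi(x,y)\quad\text{subject to}\quad (x,y)\in S,
\end{equation}
where
\[
S=\{(x,y)\mid x\ge0,\ y=M(x+\mu-\nu)+r
\text{ and \eqref{comp} hold for some }\mu,\nu\}.
\]

\section{Main Results}\label{sec:mr}

We first prove the theorem of \citet{ssc21}. That proof is complete within
Section~\ref{sec:main}. Afterwards, we turn to more general matrices and to the
meaning of the hypotheses in the market.

\subsection{Lower and Upper Bounds on $y$}\label{sec:main}

\begin{theorem}[{\citealp[Theorem~4]{ssc21}}]\label{thm:main}
Let $\ell\le0$, $u\ge0$ and $u>r$. Then the problem
\begin{equation}
\mathrm{CVX:}\qquad \min_{x,y}\ \phi(x,y)\quad\text{subject to}\quad (x,y)\in C,
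\end{equation}
where
\[
C=\{(x,y)\mid x\ge0,\ y=Mx+r,\ \ell\le y\le u\},
\]
is convex and satisfies $\opt{CVX}\subseteq\opt{SLP}$.
\end{theorem}

All that we need to know about $M$ is that it is the Laplacian of a weighted
graph.

\begin{lemma}\label{lem}
There are numbers $a_{jk}=a_{kj}\ge0$ such that, for all $z\in\R^m$ and all $j$,
\begin{equation}\label{lap}
(Mz)_j=\sum_{k=1}^m a_{jk}(z_j-z_k).
\end{equation}
\end{lemma}

\begin{proof}
The matrix $EQ^{-1}E^T$ is diagonal with entries
$\sigma_i=\sum_{k\in B_i}1/q_k$. So \eqref{Mr} reads
$(Mz)_j=z_j/q_j-\sum_k a_{jk}z_k$, where $a_{jk}=1/(\sigma_iq_jq_k)$ if $j$ and
$k$ lie in the same block $B_i$, and $a_{jk}=0$ otherwise. Since
$\sum_k a_{jk}=1/q_j$, this is \eqref{lap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(x,y)\in S$ have multipliers $\mu,\nu$, and put $z=x+\mu-\nu$, so that
$y=Mz+r$. Let $z_j$ be a smallest entry of $z$. Then $(Mz)_j\le0$ by
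\eqref{lap}, so $y_j\le r_j<u_j$, and \eqref{comp} gives $\nu_j=0$. Hence
$z_j=x_j+\mu_j\ge0$. Therefore $z\ge0$ and $(z,y)\in C$. By \eqref{comp} and
$\ell\le0\le u$,
\[
\phi(x,y)-\phi(z,y)=(\nu-\mu)^Ty=\nu^Tu-\mu^T\ell\ge0.
\]
So for every point of $S$ there is a point of $C$ that costs no more. Also
$C\subseteq S$, by taking $\mu=\nu=0$. Consequently,
$\opt{CVX}\subseteq\opt{SLP}$.

Finally, $C$ is a polyhedron on which $\phi(x,y)=x^TMx+r^Tx-p^Ty$. This function
is convex, because \eqref{lap} gives
$x^TMx=\frac12\sum_{j,k}a_{jk}(x_j-x_k)^2\ge0$ for all $x\in\R^m$.
\end{proof}

\subsection{General Case}

The sets $S$ and $C$ make sense for any $M$ and $r$. The next theorem covers all
symmetric M-matrices and allows equality in $u\ge r$. Its proof is independent
of the previous one, with the negative part of $z$ in the role of the smallest
entry.

\begin{theorem}\label{thm:gen}
Let $M\in\R^{m\times m}$ be any symmetric positive semidefinite matrix with
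nonpositive off-diagonal entries, and let $r\in\R^m$. If $\ell\le0\le u$ and
$u\ge r$, then CVX is convex and $\opt{CVX}\subseteq\opt{SLP}$. If in addition
$\ell<0<u$, then $\opt{CVX}=\opt{SLP}$.
\end{theorem}

\begin{proof}
Let $(x,y)\in S$ have multipliers $\mu,\nu$. Write $z=x+\mu-\nu$ as $\hat x-v$,
where $\hat x=\max(z,0)$ and $v=\max(-z,0)$. Since $x+\mu\ge0$, we have
$0\le v\le\nu$, so $v^Ty=v^Tu$ by \eqref{comp}. The nonnegative vectors $v$ and
$\hat x$ have disjoint supports, so $v^TM\hat x\le0$. Using $Mz=y-r$, we get
\[
v^TMv=v^TM\hat x-v^T(u-r)\le0.
\]
As $M$ is positive semidefinite, $Mv=0$. Hence $y=M\hat x+r$ and
$(\hat x,y)\in C$. Moreover,
\begin{equation}\label{gap}
\phi(x,y)-\phi(\hat x,y)=(\nu-v)^Tu-\mu^T\ell\ge0.
\end{equation}
Together with $C\subseteq S$, this proves the inclusion. Convexity again follows
from $\phi(x,y)=x^TMx+r^Tx-p^Ty$ on $C$.

Now let $\ell<0<u$ and $(x,y)\in\opt{SLP}$. Equality must hold in \eqref{gap},
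so $\mu=0$ and $\nu=v$, that is, $x=\hat x$. Thus $(x,y)$ lies in $C$, and it
minimizes $\phi$ there because $C\subseteq S$.
\end{proof}

\begin{remark}
The same proof yields the one-sided results of \citet{ssc21}. Deleting $\ell$
and $\mu$ gives their Theorem~2. Deleting $u$ and $\nu$ gives their Theorem~1,
since then $v=0$ and the signs of the entries of $M$ play no role.
\end{remark}

\subsection{Interpretation of the Theorems for RTM}\label{sec:int}

In the market, $y=s-h$, where $s$ is the generation and $h$ is the demand. The
demand lies between $\underline h$ and $\overline h$ and has, for each prosumer,
the same total as a preferred profile $h^0$. This corresponds to
\[
\ell=s-\overline h,\qquad u=s-\underline h,\qquad
c=-Q(s-h^0),\qquad d=E(s-h^0).
\]
Substitution into \eqref{Mr} gives $r=s-h^0$. The condition $\ell\le0\le u$
therefore means $\underline h\le s\le\overline h$, and $u>r$ means
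$h^0>\underline h$.

The vector $z$ is an effective price: facing $z$, the prosumers would choose $y$
even if they had no bounds. Where $z$ is lowest, the demand is at least its
preferred value, so the constraint $h\ge\underline h$ is slack. Only the
multiplier of this constraint can push $z$ below $x$, which explains why
$z\ge0$.

Theorem~\ref{thm:gen} applies to the market as well, by Lemma~\ref{lem}. It
replaces $h^0>\underline h$ by $h^0\ge\underline h$, which holds whenever the
preferred profile is itself admissible. In particular, a prosumer with
$\underline h=0$ may prefer to consume nothing at some time-steps.

\section{Conclusions}\label{sec:con}

The convex solution of the bilevel aggregator-prosumers' problem rests on a
minimum principle. Because the response of the prosumers is governed by a graph
Laplacian, the prices stay nonnegative when the multipliers are absorbed into
them. Because $\ell\le0\le u$, this change does not raise the cost of the
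aggregator. These two facts prove the theorem of \citet{ssc21} in full, and a
variant of the argument weakens $u>r$ to $u\ge r$.

Both arguments rely on the freedom to adjust each price separately. They do not
cover tariffs that are shared between prosumers or between time-steps, and it
would be useful to know which of these still admit an exact convex formulation.

\begin{thebibliography}{9}

\bibitem[Bulaich Mehamdi et~al.(2026)]{mehamdi}
A.~Bulaich Mehamdi, W.~van Ackooij, L.~Brotcorne, S.~Gaubert, and Q.~Jacquet.
Joint design of time-of-use schedules and price levels: a bilevel model with
client participation and load flexibility. arXiv:2609.15496, 2026.

\bibitem[Ciarlet(1970)]{ciarlet}
P.~G. Ciarlet. Discrete maximum principle for finite-difference operators.
\emph{Aequationes Mathematicae}, 4:338--352, 1970.

\bibitem[Federgruen and Hu(2015)]{federgruen}
A.~Federgruen and M.~Hu. Multi-product price and assortment competition.
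\emph{Operations Research}, 63:572--584, 2015.

\bibitem[Kinderlehrer and Stampacchia(1980)]{kinderlehrer}
D.~Kinderlehrer and G.~Stampacchia. \emph{An Introduction to Variational
Inequalities and Their Applications}. Academic Press, 1980.

\bibitem[Shomalzadeh et~al.(2020)]{ssc20}
K.~Shomalzadeh, J.~M.~A. Scherpen, and M.~K. Camlibel. A real-time balancing
market optimization with personalized prices: from bilevel to convex.
arXiv:2004.08612, 2020.

\bibitem[Shomalzadeh et~al.(2021)]{ssc21}
K.~Shomalzadeh, J.~M.~A. Scherpen, and M.~K. Camlibel. Bilevel
aggregator-prosumers' optimization problem in real-time: a convex optimization
approach. arXiv:2108.06251, 2021.

\bibitem[Soon et~al.(2009)]{soon}
W.~Soon, G.~Zhao, and J.~Zhang. Complementarity demand functions and pricing
models for multi-product markets. \emph{European Journal of Applied
Mathematics}, 20:399--430, 2009.

\bibitem[Zugno et~al.(2013)]{zugno}
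M.~Zugno, J.~M. Morales, P.~Pinson, and H.~Madsen. A bilevel model for
electricity retailers' participation in a demand response market environment.
\emph{Energy Economics}, 36:182--197, 2013.

\end{thebibliography}

\end{document}
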